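# The Exact Source–Channel Region of Weakly Coupled ISAC Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—In integrated sensing and communication (ISAC), the source being transmitted may be correlated with the state being sensed. Peng and Wu gave inner and outer bounds for this joint source–channel problem and left its characterization open. We determine the region exactly in a neighborhood of every regular separable system with finite alphabets. In a separable system, the source may be arbitrarily correlated with one component of the state, while an independent component drives the channel and is sensed. Regularity requires strictly positive probabilities, distinguishable inputs, an interior operating point, and the absence of finitely many algebraic coincidences between source and channel. Throughout the neighborhood, whose size we do not estimate, the feedback-assisted inner bound is tight and is given by a finite convex program. A binary example shows that the known outer bound can be strictly loose there. Under the same assumptions, our converse also determines the tradeoff between data rate and state distortion for channels that depend weakly on a noncausally known state, with noisy feedback or none.

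## I. Introduction

An ISAC transmitter uses one waveform both to deliver information and to probe its environment. For memoryless channels and a message independent of the state, the resulting tradeoff was found by Kobayashi, Caire and Kramer [2] and developed by Ahmadipour *et al.* [3].

Peng and Wu [1] replaced the message by a source to be reconstructed within a distortion. They showed that separate source and channel coding is optimal when source and state are independent. For correlated pairs they derived a feedback-assisted inner bound and an outer bound. The two meet in an example with a noiseless forward link, and the general question was left open.

The difficulty is that the transmitter knows the entire source sequence in advance, so the source also acts as noncausal state information. Lossy communication of such a state has been solved under special structure: for Gaussian channels [4], for list reconstruction [5], and when the state is instead known causally [6], [7]. In the noncausal case with feedback, Bross and Lapidoth [7] give bounds and a condition under which they coincide. The related coordination problem is recorded as open in [8]. This leaves two questions about [1]: 1) *Which of the two bounds, if either, is exact when the forward link is noisy?* 2) *How can exactness be proved where the bounds differ?*

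We answer both for weakly coupled systems. Our contributions are as follows.

- We prove that the inner bound of [1] is exact in a neighborhood of every regular separable system (Theorem 1). The receiver may be required to decode the channel input at no loss. The feedback noise may be correlated with the receiver's noise, provided all transition probabilities are positive.
- We prove the same statement for general source-dependent channels that also carry data (Theorem 2). The converse rests on an entropy inequality that holds at every blocklength with no error term (Theorem 3).
- We give a binary system covered by Theorem 1 in which the outer bound of [1] is strictly loose. We also show that Theorem 2 fails without its non-resonance assumption.

The excluded coincidences are a pairwise form of the matching condition of Gastpar, Rimoldi and Vetterli [9]. Kochman, Ordentlich and Polyanskiy [10] obtained a source–channel converse by examining one code under two noise levels. We instead examine one code under resampled noise. We also use the device of revealing a random subset of the variables, as in [11], and a form of Bourgain's noise-sensitivity theorem [12].

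*Paper organization and notation:* Section II gives the model, Section III the separable benchmark, Section IV the main results, and Section V the examples. Section VI concludes, and the appendices contain the proofs. All alphabets are finite and logarithms are natural. We write $\mathrm D(\cdot\|\cdot)$ for relative entropy, $H_b$ for binary entropy, and $\langle m,g\rangle=\sum_a m(a)g(a)$. The sequence $X^{-i}$ is $X^n$ without its $i$th entry.

## II. System Model

### A. ISAC with a Correlated Source

We use Case 2 of [1]. The pairs $(U_i,S_i)$, $i\le n$, are i.i.d. with law $P_{US}$. The transmitter sends $X_i=x_i(U^n,Z^{i-1})$ over a memoryless channel $P_{YZ|XS}$ and estimates $S^n$ from $(U^n,X^n,Z^n)$. The receiver forms $\hat U^n$ from $(Y^n,S^n)$.

A triple $(D_u,D_s,B)$ is achievable if, along a sequence of codes, the expected per-letter source distortion $d$, sensing distortion $d_s$ and input cost $b$ have limit superior at most $D_u$, $D_s$ and $B$. By [1, Lemma 1], the sensing requirement is an average constraint on the cost

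$$c(u,x)=\sum_z\min_{\hat s}\sum_s P_{S|U}(s|u)P_{Z|XS}(z|x,s)\,d_s(s,\hat s).\tag{1}$$

We write the state as $S=(T,K)$. This loses nothing, since $T$ may be constant.

### B. Source-Dependent Channels with Data

Our proofs use a wider model. The transmitter has an i.i.d. source $U^n$ and an independent uniform message $M$ of rate $R\ge0$. It sends $X_i=x_i(M,U^n,Z^{i-1})$. A memoryless channel $W(\omega,z|u,x)$ produces the feedback $Z_i$ and the receiver's observation $\Omega_i=(T_i,\bar Y_i)$. There is a vector $\mathbf c(u,x)$ of costs.

The tuple $(R,D,\mathbf B)$ is achievable if the receiver can recover $M$ with vanishing error probability and $U^n$ with asymptotic distortion at most $D$, at asymptotic average cost at most $\mathbf B$. The ISAC model is the case $R=0$, $\bar Y=(Y,K)$, $\mathbf c=(c,b)$, $\mathbf B=(D_s,B)$, and

$$W(\omega,z|u,x)=P_{S|U}(s|u)P_{YZ|XS}(y,z|x,s).\tag{2}$$

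Marginals and conditionals of $W$ are also denoted by $W$.

## III. Separable Benchmark

A system is *separable* if its costs do not depend on $u$ and its channel has the form

$$W_0(t,\bar y,z|u,x)=p(t|u)\,w(\bar y|x)\,G(z|x,\bar y).\tag{3}$$

An ISAC system is separable when $K$ is independent of $(U,T)$ and both $P_{YZ|XS}$ and $d_s$ depend on $S$ only through $K$. Then $T$ is pure side information, as in the separation theorem of [13]. Constant $T$ gives the independent case of [1].

### A. Source-Coding Component

A *strategy* is a map $v:\mathcal T\to\hat{\mathcal U}$. Put $d_0(u,v)=\sum_t p(t|u)d(u,v(t))$. A strategy is *dominated* if another has strictly smaller $d_0$ for every $u$. Let $\mathcal V$ be the set of undominated strategies. The Wyner–Ziv function [14] is

$$R_{U|T}(D)=\min\{I(U;V|T):\ V\in\mathcal V,\ V-U-T,\ \mathbb E\,d_0(U,V)\le D\}.\tag{4}$$

Let $D_{\min}$ be the least feasible $D$. For a pmf $\pi$ on $\mathcal U$, let $\pi(u|t)$ and $h(\pi)$ denote the posterior and the entropy $H(U|T)$ under $\pi(u)p(t|u)$.

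**Lemma 1.** Let $P_U$ and $p$ be strictly positive, $D_0>D_{\min}$, and $R_{U|T}(D_0)>0$. Fix an optimal test channel at $D_0$. There is exactly one pair $(\alpha,\lambda)\in\mathbb R^{\mathcal U}\times\mathbb R$ such that

$$\sigma_v:=\min_\pi\big\{\langle\pi,\alpha+\lambda d_0(\cdot,v)\rangle-h(\pi)\big\}\ge0\quad\text{for all }v\in\mathcal V,\tag{5}$$

and the expression in braces vanishes at $\pi=P_{U|V=v}$ whenever $P_V(v)>0$. This pair does not depend on the test channel chosen, and $\lambda>0$. The minimizer $\pi_v$ in (5) is unique and strictly positive, and

$$-\sum_t p(t|u)\log\pi_v(u|t)=\alpha(u)+\lambda d_0(u,v)-\sigma_v.\tag{6}$$

*Proof:* See Appendix A. ∎

### B. Channel-Coding Component and Regularity

Let $C(\mathbf B)=\max\{I(X;\bar Y):\mathbb E\,\mathbf c(X)\le\mathbf B\}$, evaluated under $w$.

**Definition 1.** A separable system with rate $R_0$ and budgets $\mathbf B_0$ is *regular* if the following hold.

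- **(A1)** $P_U$ and $W_0$ are strictly positive, and the pmfs $w(\cdot|x)$ are pairwise distinct.
- **(A2)** Some input pmf meets all budgets strictly, and $R_{U|T}(D_0)=C(\mathbf B_0)-R_0>0$ for some $D_0>D_{\min}$.
- **(A3)** (*Non-resonance.*) For all $v\ne v'$ in $\mathcal V$, all $\bar y,\bar y'$ and all $f:\mathcal U\to\mathcal X$, the function
$$u\mapsto\frac{\pi_v(u)}{\pi_{v'}(u)}\cdot\frac{w(\bar y'|f(u))}{w(\bar y|f(u))}$$
is not constant.

Condition (A3) is generic. Suppose that no two strategies in $\mathcal V$ have identical $d_0(\cdot,v)$. Their differences are then nonconstant, so the $\pi_v$ are distinct by (6). Hence (A3) holds as soon as the cross-ratios $w(\bar y|x)w(\bar y'|x')/[w(\bar y|x')w(\bar y'|x)]$ avoid a finite set of numbers different from 1.

If moreover $T$ is constant, then $\pi_v(u)\propto e^{-\alpha(u)-\lambda d(u,v)}$, and $-\lambda$ is the slope of the rate–distortion function at $D_0$. For a given channel, (A3) then excludes only finitely many slopes.

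## IV. Main Results

### A. The Exact Region

**Theorem 1.** Fix a regular separable ISAC system. There is an $\varepsilon>0$ such that the following holds whenever $P_{US}$, $P_{YZ|XS}$, $d_s$, $D_s$ and $B$ are entrywise within $\varepsilon$ of their nominal values. For every $D_u$, the triple $(D_u,D_s,B)$ is achievable if and only if

$$I(U,Z;V|X,Y,S)\le I(X;Y,S)-I(X;U)\tag{7}$$

for some law $P_{US}P_{X|U}P_{YZ|XS}P_{V|UXZ}$ with $V\in\mathcal V$ and

$$\mathbb E\,d(U,V(T))\le D_u,\qquad \mathbb E\,c(U,X)\le D_s,\qquad \mathbb E\,b(X)\le B.$$

In the perturbed system, $K$ may be correlated with $U$, and $T$ may affect the channel and the sensing distortion. When $T$ is constant, $V$ is the reconstruction itself, so (7) contains no auxiliary variable.

Sufficiency is [1, Theorem 3] with $A=X$ and $\widetilde V=V$. The new part is necessity. Since (1) and (2) are continuous in the parameters, it follows from the next theorem.

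For a law $q=P_UP_{X|U}WP_{V|UXZ}$ with $V\in\mathcal V$, define

$$\Gamma(q)=I(X;\Omega)-I(X;U)-I(U,Z;V|X,\Omega).\tag{8}$$

Let $\Gamma^*(D,\mathbf B)$ be its maximum subject to $\mathbb E\,d(U,V(T))\le D$ and $\mathbb E\,\mathbf c(U,X)\le\mathbf B$, with $\max\emptyset=-\infty$. By (19) below, this is the maximum of a concave function over a polytope.

**Theorem 2.** Fix a regular separable system in the model of Section II-B. For all $(P_U,W,\mathbf c,R,\mathbf B)$ in a neighborhood of the nominal values, and for every $D$,

$$(R,D,\mathbf B)\text{ is achievable}\iff R\le\Gamma^*(D,\mathbf B).$$

*Proof outline:* Convex duality turns $\Gamma^*$ into a bound on the expectation of $-\log r$, for a kernel $r$ close to the posterior of the separable system. Theorem 3 shows that this expectation bounds the equivocation of every code. See Appendix D. ∎

With $T$ constant, Theorem 2 gives the noncausal tradeoff between rate and state distortion for channels that depend weakly on the state $U$. A constant $Z$ is allowed and corresponds to no feedback.

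### B. The Entropy Inequality Behind the Converse

Consider a kernel $r(u,z|x,v,\omega)=r_1(u|x,v,\omega)\,r_2(z|u,x,v,\omega)$. Call $(W,r)$ *$\theta$-close* if, for all arguments,

$$\Big|\log\frac{W}{W_0}\Big|\le\theta,\qquad\Big|\log\frac{r_1}{\pi_v(u|t)}\Big|\le\theta,\qquad\Big|\log\frac{r_2}{G(z|x,\bar y)}\Big|\le\theta.$$

**Theorem 3.** Let $W_0$ satisfy (A1), and let the strictly positive pmfs $\pi_v$ satisfy (A3). There are $\theta_0,\varepsilon_0>0$, depending only on $W_0$ and $(\pi_v)$, with the following property.

Let $(W,r)$ be $\theta_0$-close. Take any $n$, any law of $U^n$, any encoder $X_i=x_i(U^n,Z^{i-1})$, and any maps $v_i(\omega^n)\in\mathcal V$ such that $v_i$ does not depend on $t_i$. Let $\tilde\Omega^n$ be a conditionally independent copy of $\Omega^n$ given $(U^n,Z^n)$. Put $V_i=v_i(\Omega^n)$ and $\tilde V_i=v_i(\tilde\Omega^n)$. Then

$$H(U^n,Z^n|\Omega^n)+\varepsilon_0\sum_{i=1}^n\Pr\{V_i\ne\tilde V_i\}\le\sum_{i=1}^n\mathbb E\big[-\log r(U_i,Z_i|X_i,\tilde V_i,\Omega_i)\big].\tag{9}$$

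*Proof outline:* The right side conditions on $X_i$ and $\tilde V_i$, which the receiver does not observe. Each position at which the receiver would guess them wrongly can benefit a code by an amount of order $\theta$. We show that each such position also costs, on average, a fixed amount of relative entropy. For small $\theta$ the cost prevails. See Appendix C. ∎

## V. Examples

The first two examples share a channel. Let $K$ be a uniform bit, $Y=X\oplus N$ and $Z=K\oplus N'$. The noises are independent, with $N\sim\mathrm{Bern}(0.1)$ and $N'\sim\mathrm{Bern}(a_X)$, where $a_0=0.3$ and $a_1=0.1$. We use Hamming distortion on $U$ and on $K$, with no input cost. The budget $D_s=0.14$ forces $\Pr\{X=1\}\ge0.8$, so $C=H_b(0.26)-H_b(0.1)\approx0.358$ bits.

*1) Strong correlation.* Take the source of [1, Sec. V]: $U\sim\mathrm{Bern}(0.1)$, and $T$ is $U$ flipped with probability $1/4$. The Wyner–Ziv function computed there gives $D_0\approx0.005$.

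The set $\mathcal V$ consists of the two constants and the identity. The optimal test channel in [1, App. G], together with (6) and symmetry, gives $\pi_v(1)=D_0$, $1-D_0$ and $1/2$ for these strategies. Thus (A3) could fail only at $D_0=0.1$ or $D_0=1/82$, and the system is regular. Theorem 1 applies, for instance, when the echo crossover is changed to $a_X+\rho\mathbf 1\{X\ne T\}$ with $|\rho|$ small.

*2) The outer bound is loose.* Let $T$ be constant, $U$ uniform, and $\Pr\{K=U\}=(1+\rho)/2$. For $|\rho|<0.4$ we have $c(u,x)=a_x$. At $\rho=0$ we get $D_0\approx0.163$, while (A3) fails only at $D_0=0.1$. So Theorem 1 gives the minimum source distortion $D^\star(\rho)$ for small $|\rho|$.

**Proposition 1.** In this example, for all sufficiently small $\rho\ne0$, the outer bound of [1, Theorem 4] admits a source distortion strictly below $D^\star(\rho)$.

*Proof:* See Appendix E. ∎

*3) Non-resonance cannot be dropped from Theorem 2.* Let $U$ be a uniform bit with Hamming distortion. Let $R=0$, let $T$ and $Z$ be constant, and impose no costs. Let $\Omega$ be the binary input $X$, flipped with probability $0.1-\rho$ if $X=U$ and $0.1+\rho$ otherwise. At $\rho=0$, only (A3) fails.

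For $0<\rho<0.1$, uncoded transmission achieves $D=0.1-\rho$. By (19), every law with this distortion has $\Gamma\le H(U|X,V)-H(\Omega|U,X)$. This is negative if $X=U$ almost surely. Otherwise it is negative because $H(U|V)\le H_b(0.1-\rho)<H(\Omega|U,X)$. So an achievable point violates the formula for arbitrarily small $\rho$.

## VI. Conclusion

Near every regular separable system, it is optimal to choose a source-dependent codeword, have the receiver decode it, and then send a Wyner–Ziv description of the source and the echo. This holds even where the earlier bounds differ. The result is local, and we have not estimated the size of the neighborhood. Strong coupling is not covered. Neither are channels with zero transition probabilities, such as those with perfect output feedback.

## Appendix A: Proof of Lemma 1

Extend $h$ homogeneously to nonnegative measures. Then (4) amounts to maximizing the concave function $\sum_v h(P_{UV}(\cdot,v))$ under linear constraints. Since $D_0>D_{\min}$, there is a strictly positive, strictly feasible point. Lagrange multipliers for the source marginal and the distortion give a pair with $\lambda\ge0$ that has the stated properties for every optimal test channel.

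As $p>0$, the function $h$ is strictly concave on the simplex and has infinite inward slope at its boundary. Hence $\pi_v$ is unique and positive. The partial derivatives of $h$ at $\pi_v$ form the left side of (6), so (6) is the stationarity condition.

Since $R_{U|T}(D_0)>0$, an optimal test channel uses two symbols $v,v'$ with different posteriors. For any admissible pair, these posteriors are $\pi_v,\pi_{v'}$, and $\sigma_v=\sigma_{v'}=0$. The gradients of $h$ at the two posteriors differ by strict concavity. Subtracting the two instances of (6) therefore determines $\lambda\ne0$, and then $\alpha$. ∎

## Appendix B: A Noise-Sensitivity Lemma

The following is a version of Bourgain's theorem [12] for general product measures. We include a proof. Inequality (11) is of the type due to Talagrand [17] and Bobkov and Götze [18].

Let $\Omega,\tilde\Omega$ be independent samples from a finite product measure $\prod_j\mu_j$, where every atom of every $\mu_j$ has mass at least $\beta>0$. For a set $\mathcal E$ of coordinates, let $\Omega^{\mathcal E}$ agree with $\tilde\Omega$ on $\mathcal E$ and with $\Omega$ elsewhere.

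**Lemma 2.** Let $\mathcal E$ contain each coordinate independently with probability $s\in(0,1/2]$. For every function $g$ with values in $\mathcal V$,

$$\Pr\{g(\Omega)\ne g(\tilde\Omega)\}\le\frac{L_\beta}{\sqrt s}\Pr\{g(\Omega)\ne g(\Omega^{\mathcal E})\}+L_{\beta,s}|\mathcal V|\max_j\Pr\{g(\Omega)\ne g(\Omega^{\{j\}})\},\tag{10}$$

where the constants depend only on their subscripts.

*Proof:* Let $\mathbb E_j$ average over coordinate $j$. Put $\partial_j=I-\mathbb E_j$ and $|\nabla F|^2=\sum_j(\partial_jF)^2$. The operator $\mathsf P_a=\exp(-a\sum_j\partial_j)$ resamples each coordinate with probability $1-e^{-a}$.

We first show that every $F$ with values in $[0,1]$ satisfies

$$\operatorname{Var}F\le\beta^{-1/2}\,\mathbb E|\nabla F|.\tag{11}$$

The value $\mathsf P_aF(\omega)$ is the mean of $F$ under the product of the pmfs $\mu_j'=e^{-a}\mathbf 1_{\omega_j}+(1-e^{-a})\mu_j$. Under the same measure, $\partial_j\mathsf P_aF(\omega)$ is the mean of $F\psi_j$, where $\psi_j=1-\mu_j/\mu_j'$. The $\psi_j$ are independent and centered, with second moments at most $e^{-2a}/[\beta(1-e^{-a})]$. Bessel's inequality gives

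$$|\nabla\mathsf P_aF|\le\frac{e^{-a}}{2\sqrt{\beta(1-e^{-a})}}.$$

Inserting this in $\operatorname{Var}F=\int_0^\infty\sum_j\mathbb E[\partial_jF\,\partial_j\mathsf P_aF]\,da$ proves (11).

Now let $f$ be $\{0,1\}$-valued, and define $a\in[s,1)$ by $s=1-e^{-a}$. Put

$$N=\mathbb E[f(f-\mathsf P_af)],\qquad m=\max_j\|\partial_jf\|_2^2,\qquad \bar f=\mathsf P_af.$$

The spectral decomposition of $\sum_j\partial_j$ and the inequality $xe^{-x}\le1-e^{-x}$ give

$$\|f-\bar f\|_2^2\le N,\qquad\sum_j\|\partial_j\bar f\|_2^2\le\sum_j\|\partial_j\mathsf P_{a/2}f\|_2^2\le N/a.$$

The hypercontractivity theorem [16, Ch. 10] states that $\|\mathsf P_{a/2}\varphi\|_\gamma\le\|\varphi\|_2$ whenever $\gamma>2$ and $e^{-a/2}\le\beta^{1/2-1/\gamma}/\sqrt{\gamma-1}$. Fix such a $\gamma=\gamma(\beta,s)$. Then $\sum_j\|\partial_j\bar f\|_\gamma^\gamma\le m^{\gamma/2-1}N/a$.

Let $F$ be $3\bar f-1$ clipped to $[0,1]$. Then $|F-f|\le3|\bar f-f|$, so $\operatorname{Var}f\le2\operatorname{Var}F+18N$. Let $o_j$ be the oscillation of $\bar f$ along coordinate $j$. It satisfies $\mathbb E\,o_j^k\le2^k\beta^{-1}\|\partial_j\bar f\|_k^k$ for $k\ge1$.

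We have $|\partial_jF|\le\min\{1,3o_j\}$. Moreover, $\partial_jF=0$ wherever $|\bar f-f|<1/6$ and $o_j<1/6$. Hence

$$|\nabla F|\le3\cdot\mathbf 1\{|\bar f-f|\ge1/6\}\Big(\sum_jo_j^2\Big)^{1/2}+\sum_j\mathbf 1\{o_j\ge1/6\}.$$

By the Cauchy–Schwarz and Markov inequalities,

$$\mathbb E|\nabla F|\le\frac{36N}{\sqrt{\beta a}}+\frac{12^\gamma m^{\gamma/2-1}N}{\beta a}.$$

If $12^\gamma m^{\gamma/2-1}\le\sqrt a$, then (11) gives $\operatorname{Var}f\le L_\beta N/\sqrt s$. Otherwise $m$ exceeds a positive constant depending on $(\beta,s)$, and $\operatorname{Var}f\le L_{\beta,s}m$.

Finally, sum over $f=\mathbf 1\{g=v\}$. The variances sum to the left side of (10), and the quantities $N$ sum to $\Pr\{g(\Omega)\ne g(\Omega^{\mathcal E})\}$. Each $m$ is at most the maximum in (10). ∎

## Appendix C: Proof of Theorem 3

Let $(W,r)$ be $\theta$-close, with $\theta$ small. The letter $L$ denotes constants that depend only on $W_0$ and $(\pi_v)$ and may change from line to line. We abbreviate $\Omega=\Omega^n$ and $\Xi=(U^n,Z^n)$.

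The variable $\Xi$ determines $X^n$. Given $\Xi$, the $\Omega_j$ are independent with laws $W(\cdot|U_j,X_j,Z_j)$, whose atoms are at least $1/L$.

For any pmf $P$ and product pmfs $A=\prod_jA_j$ and $A'=\prod_jA_j'$, Jensen's inequality gives

$$\mathrm D(P\|A)+\mathrm D(P\|A')\ge-2\sum_j\log\sum_a\sqrt{A_j(a)A_j'(a)}.\tag{12}$$

Every $j$ contributes a nonnegative amount to the right side. The contribution is bounded away from zero when $A_j$ and $A_j'$ are bounded apart.

Let $\hat x_j(\omega)$ be a most likely value of $X_j$ given $\Omega=\omega$, and let $\hat X_j=\hat x_j(\Omega)$. Define

$$\mathsf R(u^n,z^n|\omega)=\prod_j r_1(u_j|\hat x_j,v_j,\omega_j)\,r_2(z_j|u_j,x_j,v_j,\omega_j),\tag{13}$$

where $x_j=x_j(u^n,z^{j-1})$. Summing over $z_n,\dots,z_1$ and then $u^n$ shows that $\mathsf R$ is a pmf. Write $P_\omega$ for probability given $\Omega=\omega$, and put

$$\delta(\omega)=\mathrm D\big(P_\omega(\Xi)\,\|\,\mathsf R(\cdot|\omega)\big),\qquad\delta=\mathbb E\,\delta(\Omega),$$

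$$\kappa=\sum_j\Pr\{X_j\ne\hat X_j\},\qquad\nu_i=\Pr\{V_i\ne\tilde V_i\},\qquad\nu=\sum_i\nu_i,\qquad\bar\delta=\delta+\theta(\kappa+\nu).$$

Parts A–D prove that, for small $\theta$,

$$\kappa+\nu\le L\delta.\tag{14}$$

### A. Uncertainty about the Input

For $\mathcal A\subseteq\{1,\dots,n\}$, let $\Xi'=(U'^n,Z'^n)$ be a conditionally independent copy of $\Xi$ given $(\Omega,U_{\mathcal A})$. Let $X'^n$ be its input sequence, and put $\kappa_{\mathcal A}=\sum_j\Pr\{X_j\ne X_j'\}$. We claim that

$$\kappa_{\mathcal A}\le L\Big(\bar\delta+\sum_{i\notin\mathcal A}\nu_i\Big).\tag{15}$$

Draw $\tilde\Omega$ independently of $(\Omega,\Xi')$ given $\Xi$. Conditionally on $(\Xi,\tilde V^n)$, compare the true law of $(\Omega,U'_{\mathcal A^c},Z'^n)$ with the pmf

$$\mathsf Q=\prod_jW(\omega_j|U_j,X_j,Z_j)\prod_{i\notin\mathcal A}r_1(u_i'|X_i,\tilde V_i,\omega_i)\prod_jr_2(z_j'|u_j',x_j',\tilde V_j,\omega_j),$$

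where $u'_{\mathcal A}=U_{\mathcal A}$ and $x_j'=x_j(u'^n,z'^{j-1})$.

Suppose the last two products used $\hat x_i(\omega)$ and $v_i(\omega)$ in place of $X_i$ and $\tilde V_i$. They would then be the conditional of $\mathsf R$ given $U_{\mathcal A}$, and the chain rule would bound the expected divergence by $\delta$.

The substitution changes the logarithm of an $r_1$ factor by at most $L\mathbf 1\{V_i\ne\tilde V_i\}+2\theta\mathbf 1\{X_i\ne\hat X_i\}$. It changes that of an $r_2$ factor by at most $2\theta\mathbf 1\{V_j\ne\tilde V_j\}$. So the expected divergence from $\mathsf Q$ is at most

$$\Delta:=2\bar\delta+L\sum_{i\notin\mathcal A}\nu_i.$$

Now condition also on $\Xi'$. By the chain rule, the law of $\Omega$ given $(\Xi,\Xi')$ has expected divergence at most $\Delta$ from the corresponding conditional of $\mathsf Q$. That conditional is a product over $j$. The $\bar y$-marginal of its $j$th factor is within a factor $e^{\pm L\theta}$ of the pmf proportional to

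$$w(\bar y|X_j)\,G(Z_j|X_j,\bar y)\,G(Z_j'|X_j',\bar y).$$

The variables $\Xi$ and $\Xi'$ are exchangeable given $\Omega$. The same conditional law of $\Omega$ is therefore within expected divergence $\Delta$ of a second product, in which $w(\bar y|X_j')$ replaces $w(\bar y|X_j)$. By (A1), the two $j$th factors are bounded apart whenever $X_j\ne X_j'$. Thus (12) gives (15).

For every pmf, $1-\max_xP(x)\le1-\sum_xP(x)^2$. Hence $\kappa\le\kappa_\emptyset\le L(\bar\delta+\nu)$.

### B. Resampling a Few Outputs

Let $\mathcal E$ be a random set of density $s$, as in Lemma 2. We claim that

$$\sum_i\Pr\{v_i(\Omega)\ne v_i(\Omega^{\mathcal E})\}\le L(\delta+s\kappa).\tag{16}$$

Fix $\mathcal E$. Multiply both $P_\omega(\Xi)$ and $\mathsf R$ by $\prod_{j\in\mathcal E}W(\tilde\omega_j|u_j,x_j,z_j)$. This leaves their divergence unchanged. For $j\in\mathcal E$, factor the resulting kernel in the other order:

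$$r_2(z|u,x,v,\omega_j)\,W(\tilde\omega_j|u,x,z)=r_3(\tilde\omega_j|u,x,v,\omega_j)\,r_4(z|u,x,v,\omega_j,\tilde\omega_j).$$

Replace $x_j$ by $\hat x_j$ in $r_3$ only. Summing over $z_n,\dots,z_1$ shows that the result is still a pmf, and that its marginal on $(u^n,\tilde\omega_{\mathcal E})$ is a product over positions. The expected divergence is now at most $\delta+L\sum_{j\in\mathcal E}\Pr\{X_j\ne\hat X_j\}$.

Marginalize $z^n$ and condition on $\tilde\omega_{\mathcal E}$. The law of $U^n$ given $(\Omega,\Omega^{\mathcal E})$ is then within that expected divergence of a product. Up to $e^{\pm L\theta}$, the $i$th factor is proportional to $\pi_{v_i(\Omega)}(u)\,p(T_i|u)$, multiplied by $p(\tilde T_i|u)$ if $i\in\mathcal E$.

The sequences $\Omega$ and $\Omega^{\mathcal E}$ are exchangeable given $\Xi$. So the same holds with $\pi_{v_i(\Omega^{\mathcal E})}$ and the same factors $p$. By (A3) with $\bar y=\bar y'$, the $\pi_v$ are distinct. Applying (12) and averaging over $\mathcal E$ gives (16).

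### C. Changing a Single Output

Let $\mathcal A$ now be random and independent of $(\Xi,\Omega)$, omitting each index independently with probability $\eta\le1/2$. Fix a small $\tau>0$, and put $\varrho_i(\omega)=r_1(\cdot|\hat x_i,v_i,\omega_i)$. By the chain rule,

$$\delta(\omega)=\mathrm D\Big(P_\omega(U^n)\Big\|\prod_i\varrho_i\Big)+\sum_j\delta_j(\omega),$$

where $\delta_j(\omega)=\mathbb E_\omega\,\mathrm D\big(P_\omega(Z_j|U^n,Z^{j-1})\,\|\,r_2(\cdot|U_j,X_j,v_j,\omega_j)\big)$.

Let $\mathcal J(\omega)$ be the set of $j$ with $\delta_j(\omega)>\tau$ or $P_\omega\{X_j\ne X_j'\}>\tau$. The latter probability includes the average over $\mathcal A$. By (15),

$$\mathbb E|\mathcal J(\Omega)|\le L(\bar\delta+\eta\nu)/\tau.$$

Define two kinds of side information,

$$F_i=(\mathcal A\setminus\{i\},\,U_{\mathcal A\setminus\{i\}}),\qquad\Phi_\omega=(U_j,X_j,Z_j)_{j\in\mathcal J(\omega)},$$

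and put

$$e_i(\omega)=\mathbb E_\omega\mathrm D\big(P_\omega(U_i|F_i)\|\varrho_i\big)+\mathbb E_\omega\mathrm D\big(P_\omega(U_i|\Phi_\omega)\|\varrho_i\big).$$

Divergence from a product is at least the sum of the marginal divergences. For each $\mathcal A$, this gives $\sum_{i\notin\mathcal A}\mathbb E_\omega\mathrm D(P_\omega(U_i|U_{\mathcal A})\|\varrho_i)\le\delta(\omega)$. The event $i\notin\mathcal A$ has probability $\eta$ and is independent of $F_i$. Conditioning on $\Phi_\omega$ raises a divergence by at most the entropy of $\Phi_\omega$. Therefore

$$\sum_ie_i(\omega)\le\delta(\omega)/\eta+\delta(\omega)+L|\mathcal J(\omega)|.$$

Call $\omega$ *$i$-good* if $e_i(\omega)\le\tau$.

**Claim.** Suppose $\tau$ and $\theta$ are below a threshold that depends only on $W_0$ and $(\pi_v)$. If two $i$-good sequences $\omega,\omega'$ differ in one coordinate $j$, then $v_i(\omega)=v_i(\omega')$.

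*Proof:* Suppose that $v=v_i(\omega)$ and $v'=v_i(\omega')$ differ. We write $\approx$ for equality up to an error that tends to zero with $(\tau,\theta)$, uniformly in $n$, $\eta$, the code and the sequences. The density of $P_{\omega'}$ with respect to $P_\omega$ is proportional to

$$\ell=\frac{W(\omega_j',Z_j|U_j,X_j)}{W(\omega_j,Z_j|U_j,X_j)}\in[1/L,L].$$

*Case $j\in\mathcal J(\omega)$.* Here $j\ne i$, since otherwise $\Phi_\omega$ would reveal $U_i$ and $e_i(\omega)$ would exceed $\tau$. As $\ell$ is a function of $\Phi_\omega$, we have $P_{\omega'}(U_i|\Phi_\omega)=P_\omega(U_i|\Phi_\omega)$. Convexity gives

$$\mathrm D\big(P_{\omega'}(U_i)\|\varrho_i(\omega)\big)\le L\tau,\qquad\mathrm D\big(P_{\omega'}(U_i)\|\varrho_i(\omega')\big)\le\tau.$$

Hence $\pi_v(\cdot|t_i)\approx\pi_{v'}(\cdot|t_i)$, which is impossible.

*Case $j\notin\mathcal J(\omega)$.* Further conditioning increases the expected collision probability. So the most likely value $x^*(F_i,U_i)$ of $X_j$ satisfies $P_\omega\{X_j\ne x^*\}\le\tau$. Put

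$$\ell_0(u,x)=\sum_zG(z|x,\bar y_j)\frac{W_0(\omega_j',z|u,x)}{W_0(\omega_j,z|u,x)}=\frac{p(t_j'|u)}{p(t_j|u)}\cdot\frac{w(\bar y_j'|x)}{w(\bar y_j|x)}.$$

Since $\delta_j(\omega)\le\tau$, Pinsker's inequality gives

$$\mathbb E_\omega\big|\mathbb E_\omega[\ell\,|\,U^n,Z^{j-1}]-\ell_0(U_j,x^*)\big|\approx0.$$

Goodness and the bounds on $\ell$ show that $\mathrm D(P_\omega(U_i|F_i)\|\varrho_i(\omega))$ and $\mathrm D(P_{\omega'}(U_i|F_i)\|\varrho_i(\omega'))$ both have $P_\omega$-mean at most $L\tau$.

The event $j\in\mathcal A\cup\{i\}$ is determined by $F_i$ and has probability at least $1/2$. So some value $\varphi$ of $F_i$ in this event makes all three conditional errors $\approx0$. Given $F_i=\varphi$ and $U_i=u$, the symbol $U_j$ has a fixed value $u_j$. Let $f=x^*(\varphi,\cdot)$. Since $\pi_v>0$, for every $u$ we have

$$P_\omega(u|\varphi)\approx\pi_v(u|t_i),\qquad P_{\omega'}(u|\varphi)\approx\pi_{v'}(u|t_i'),\qquad\mathbb E_\omega[\ell|\varphi,u]\approx\ell_0(u_j,f(u)).$$

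By Bayes' rule, the second quantity is proportional to the product of the other two. If $j\ne i$, then $t_i=t_i'$ and the ratio of the $p$'s in $\ell_0$ does not depend on $u$. If $j=i$, that ratio cancels the change from $t_i$ to $t_i'$.

In either case, the function in (A3) for $(v,v',\bar y_j,\bar y_j',f)$ has oscillation $\approx0$. There are finitely many such functions and none is constant, a contradiction. ∎

Fix $\tau$ as in the Claim. Markov's inequality gives

$$\sum_i\Pr\{\Omega\text{ is not }i\text{-good}\}\le L(\bar\delta/\eta+\eta\nu).\tag{17}$$

### D. Combining the Estimates

By the Claim, for every $j$,

$$\Pr\{v_i(\Omega)\ne v_i(\Omega^{\{j\}})\mid\Xi\}\le2\Pr\{\Omega\text{ is not }i\text{-good}\mid\Xi\}.$$

Apply Lemma 2 to each $v_i$ conditionally on $\Xi$, average, and sum over $i$. Using (16), (17) and $\kappa\le L(\bar\delta+\nu)$, we obtain

$$\nu\le\frac{L}{\sqrt s}(\delta+s\kappa)+L_s(\bar\delta/\eta+\eta\nu)\le(L\sqrt s+L_s\eta)\,\nu+L_{s,\eta}\,\bar\delta.$$

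Choose $s$ so that $L\sqrt s\le1/4$, and then $\eta$ so that $L_s\eta\le1/4$. It follows that $\kappa+\nu\le L\bar\delta=L\delta+L\theta(\kappa+\nu)$. For small $\theta$ this is (14).

### E. Completion of the Proof

For every function $\psi$,

$$\big|\mathbb E\,\psi(U_i,V_i,T_i)-\mathbb E\,\psi(U_i,\tilde V_i,T_i)\big|\le L\theta\|\psi\|_\infty\nu_i.\tag{18}$$

To see this, condition on $(\Xi,\bar Y_i,\Omega^{-i},\tilde\Omega)$. This fixes $V_i$ and $\tilde V_i$, and the law of $T_i$ is within a factor $e^{\pm2\theta}$ of $p(\cdot|U_i)$. Replacing that law by $p(\cdot|U_i)$ changes the difference by at most the right side of (18). After the replacement the difference has mean zero, because $(U_i,V_i)$ and $(U_i,\tilde V_i)$ have the same law.

By definition, $H(\Xi|\Omega)=\mathbb E[-\log\mathsf R]-\delta$. The $j$th term of $-\log\mathsf R$ is

$$-\log\pi_{V_j}(U_j|T_j)-\log G(Z_j|X_j,\bar Y_j)$$

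plus a remainder bounded by $2\theta$. Replace $(\hat X_j,V_j)$ by $(X_j,\tilde V_j)$, using (18) for the first summand. The total expectation changes by at most $L\theta(\kappa+\nu)$. By (14), this is at most $\delta/2$ for small $\theta$. The remaining $\delta/2$ is at least $\varepsilon_0\nu$, again by (14). This proves (9). ∎

## Appendix D: Proof of Theorem 2

Identify $q$ with its marginal on $(u,x,z,v)$. These marginals form the polytope $\mathcal Q$ defined by $q(u)=P_U(u)$ and $q(u,x,z)=q(u,x)W(z|u,x)$. Expanding (8) gives

$$\Gamma(q)=H(\Omega)-H(U)-H(\Omega,Z|U,X)+H(U,Z|X,V,\Omega),\tag{19}$$

which is concave on $\mathcal Q$. In the nominal system, $V-U-T$ is a Markov chain and

$$\Gamma(q)=I(X;\bar Y|T)-I(U;X,\bar Y,V|T)-I(Z;V|U,X,\Omega)\le I(X;\bar Y)-I(U;V|T).\tag{20}$$

Equality holds for *separated* laws, in which $X$ is independent of $U$ and $V$ is generated from $U$ alone.

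### A. Achievability

The scheme is that of [1, App. E] with $A=X$ and a message appended to the transmitted index. Suppose that $R<\Gamma(q)$, and choose $R'$ with

$$I(U,Z;V|X,\Omega)<R'<I(X;\Omega)-I(X;U)-R.$$

In each block, a Gel'fand–Pinsker code [15] with auxiliary variable $X$ carries data at rate $R$ and an index at rate $R'$. The receiver recovers the codeword itself.

After the block, the transmitter quantizes $(U,X,Z)$ to $V$ and uses the Wyner–Ziv bin number as the next index. The receiver resolves the bin using $(X,\Omega)$. Inputs do not use the current block's feedback, so the usual covering, packing and conditional typicality lemmas apply. The loss in the last block vanishes as the number of blocks grows.

If $R=\Gamma(q)$, mix in a vanishing amount of a separated law with constant $V$ and a capacity-achieving input. Near the nominal system that law has $\Gamma>R$. Concavity and closedness of the achievable set finish the argument.

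### B. Reduction of the Converse

By (20) and compactness, each fixed $D<D_0$ has $\Gamma^*(D,\mathbf B)<R$ near the nominal system. By (A2) and continuity at a strictly feasible separated law, each fixed $D>D_0$ has $\Gamma^*(D,\mathbf B)>R$ near it.

Suppose the converse fails in every neighborhood. Then there are systems indexed by $k$, converging to the nominal one, with achievable tuples $(R_k,D_k,\mathbf B_k)$ such that

$$\Gamma_k^*:=\Gamma^*(D_k,\mathbf B_k)<R_k.$$

The second fact above gives $\limsup D_k\le D_0$. By the first, we may increase the $D_k$ so that $D_k\to D_0$ while keeping $\Gamma_k^*<R_k$. Achievability is preserved. We suppress $k$ where possible.

### C. Duality

Let $q^*$ attain $\Gamma_k^*$, and let $Q$ be its law of $\Omega$. Extend a nonnegative measure $m(u,z)$ by $m(u,z,\omega)=m(u,z)W(\omega|u,x,z)$, and define

$$\Lambda_x(m)=\sum_{u,z,\omega}m(u,z,\omega)\log\frac{G(z|x,\bar y)}{m(u,z|\omega)},$$

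$$\iota(u,x)=\sum_{\omega,z}W(\omega,z|u,x)\log\frac{W(\omega,z|u,x)}{Q(\omega)G(z|x,\bar y)}.$$

The function $\Lambda_x$ is concave, homogeneous of degree one, and jointly continuous in $(m,W)$. With $q_{xv}=q(\cdot,x,\cdot,v)$, (19) gives

$$\Gamma_Q(q):=\mathbb E_q\iota-H(U)+\sum_{x,v}\Lambda_x(q_{xv})=\Gamma(q)+\mathrm D(q_\Omega\|Q).$$

The last term has zero derivative at $q^*$, so $q^*$ also maximizes the concave function $\Gamma_Q$ under the constraints.

By (A2), for large $k$ there is a separated law $q^\circ$ whose entries and constraint margins are bounded below uniformly in $k$. Lagrange duality therefore supplies multipliers $\lambda\ge0$, $\boldsymbol\mu\ge0$, $a(u)$ and $\zeta(u,x,z)$, with $\sum_zW(z|u,x)\zeta(u,x,z)=0$. Put

$$\bar d(u,x,z,v)=\sum_tW(t|u,x,z)\,d(u,v(t)),\qquad g_{xv}(u,z)=a+\lambda\bar d+\boldsymbol\mu\cdot\mathbf c-\iota+\zeta.$$

By homogeneity, the duality relations are

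$$\Lambda_x(m)\le\langle m,g_{xv}\rangle\quad\text{for all }x,v\text{ and }m\ge0,\tag{21}$$

$$\mathbb E_q\iota-H(U)+\mathbb E_qg=\Gamma_k^*+\lambda(\mathbb E_q\bar d-D_k)+\boldsymbol\mu\cdot(\mathbb E_q\mathbf c-\mathbf B_k)\quad\text{for all }q\in\mathcal Q.\tag{22}$$

Point masses in (21) give $g\ge\log\min G$. Then (22) at $q^\circ$ bounds $\lambda$, $\boldsymbol\mu$ and $g$ uniformly in $k$. Averaging $g$ over $z$ bounds $a$, and hence $\zeta$. Pass to a subsequence on which the multipliers, $Q$ and $\Gamma_k^*$ converge. The limits satisfy (21) and (22) for the nominal system.

### D. Identifying the Limit

Let $q^{\rm s}$ be a nominal separated law with a capacity-achieving input and an optimal test channel at $D_0$. In the limit,

$$R_0+\mathrm D(q^{\rm s}_\Omega\|Q)=\Gamma_Q(q^{\rm s})\le\mathbb E_{q^{\rm s}}\iota-H(U)+\mathbb E_{q^{\rm s}}g\le\lim_k\Gamma_k^*\le R_0.$$

Hence (21) is tight at every $q^{\rm s}_{xv}$, and $Q=q^{\rm s}_\Omega$ is a product in $(t,\bar y)$. So $\iota$ is a function of $u$ plus a function of $x$, and we can write

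$$g_{xv}(u,z)=\alpha(u)+\lambda d_0(u,v)+\chi(x)+\zeta(u,x,z),\qquad\min_x\chi(x)=0.$$

For $m=\pi(u)W_0(z|x)$, we have $\Lambda_x(m)=h(\pi)$ and $\langle m,\zeta\rangle=0$. Inequality (21) at an $x$ with $\chi(x)=0$ gives (5). Tightness at $q^{\rm s}$ gives the equality condition of Lemma 1. Thus $(\alpha,\lambda)$ is the pair of that lemma.

By (6), every pmf $m$ satisfies, in the limit,

$$\langle m,g_{xv}\rangle-\Lambda_x(m)=J_{xv}(m)+\sigma_v+\chi(x)+\langle m,\zeta(\cdot,x,\cdot)\rangle,\tag{23}$$

where

$$J_{xv}(m)=\sum_\omega m(\omega)\,\mathrm D\big(m(\cdot|\omega)\,\|\,\pi_v(\cdot|t)\,G(\cdot|x,\bar y)\big).$$

Since $W_0>0$, the function $J_{xv}$ vanishes only at the interior point $m^0_{xv}=\pi_v(u)W_0(z|x)$.

We can arrange that $\zeta\to0$ by treating each $x$ as follows.

- If $\chi(x)=0$, pick $v$ with $\sigma_v=0$. Then (23) is nonnegative and vanishes at $m^0_{xv}$, where $J_{xv}$ has zero derivative. So the limit of $\zeta(\cdot,x,\cdot)$ is constant, and hence zero.
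- If $\chi(x)>0$, reset $\zeta(\cdot,x,\cdot)$ to zero for every $k$. This leaves (22) intact. Inequality (21) persists for large $k$, by uniform convergence on the simplex.

For system $k$, let $m_{xv}$ minimize the left side of (23) over pmfs. Uniform convergence gives $m_{xv}\to m^0_{xv}$. Put $r(u,z|x,v,\omega)=m_{xv}(u,z|\omega)$. Then $(W,r)$ is $\theta_k$-close with $\theta_k\to0$.

For large $k$ the minimizer is interior, so $g_{xv}-\nabla\Lambda_x(m_{xv})$ is a constant vector. By homogeneity, the constant equals the minimum value, which is nonnegative by (21). Computing the gradient gives

$$\sum_\omega W(\omega|u,x,z)\log\frac{G(z|x,\bar y)}{r(u,z|x,v,\omega)}\le g_{xv}(u,z).\tag{24}$$

### E. Bounding an Arbitrary Code

Fix a large $k$, and take any code for system $k$, with average distortion $\Delta_u$. Let $v_i(\omega^n)$ be the strategy obtained by regarding the $i$th reconstruction symbol as a function of $t_i$, with all other observations fixed. It does not depend on $t_i$.

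If this strategy is dominated, replace it by a member of $\mathcal V$ that dominates it. For large $k$ this does not increase the distortion, because the conditional law of $T_i$ is close to $p(\cdot|U_i)$, as in the proof of (18).

Apply Theorem 3 conditionally on each value of $M$, and average. Let $\nu=\sum_i\Pr\{V_i\ne\tilde V_i\}$, and let $q\in\mathcal Q$ be the time average of the laws of $(U_i,X_i,Z_i,\tilde V_i)$. Given these four variables, $\Omega_i$ has law $W(\cdot|U_i,X_i,Z_i)$. Therefore

$$H(U^n,Z^n|\Omega^n,M)+\varepsilon_0\nu\le n\,\mathbb E_q[-\log r].$$

The chain rule and memorylessness give

$$H(U^n,Z^n|\Omega^n,M)=nH(U)+nH_q(\Omega,Z|U,X)-H(\Omega^n)+I(M;\Omega^n),$$

and $H(\Omega^n)\le n\,\mathbb E_q[-\log Q(\Omega)]$. Combining these with (24) and (22),

$$\frac1nI(M;\Omega^n)\le\Gamma_k^*+\lambda(\mathbb E_q\bar d-D_k)+\boldsymbol\mu\cdot(\mathbb E_q\mathbf c-\mathbf B_k)-\frac{\varepsilon_0\nu}{n}.$$

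Here $\mathbb E_q\mathbf c$ is the average cost of the code. By (18), $\mathbb E_q\bar d\le\Delta_u+L\theta_k\|d\|_\infty\nu/n$. Since $\lambda$ is bounded and $\theta_k\to0$, the terms in $\nu$ have a nonpositive sum once $k$ is large, whatever the code.

Letting $n\to\infty$ along codes that achieve $(R_k,D_k,\mathbf B_k)$, Fano's inequality gives $R_k\le\Gamma_k^*$. This contradicts the choice of the sequence. ∎

## Appendix E: Proof of Proposition 1

Here $S=K$ and $V=\hat U$. Let $q$ maximize $\Gamma$ at distortion $D^\star(\rho)$, so that $\Gamma(q)\ge0$. With auxiliary variable $V$, the two conditions of [1, Theorem 4] require the left sides below to be nonnegative. The chain rule gives

$$I(X;Y|U,S)-I(U;V|Y,S)=\Gamma(q)+I(U;X|V,Y,S)+I(Z;V|U,X,Y,S),$$

$$I(X;Y,Z|U,S)-I(U,Z;V|Y,S)=\Gamma(q)+I(U,Z;X|V,Y,S).$$

It suffices to show that the last term in each line is positive. Replacing $V$ by $U$ with a small probability then lowers the distortion and preserves both conditions.

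By Appendix D-B, $D^\star(\rho)\to D_0$ as $\rho\to0$. By (20), every limit point of $q$ has the form $P(x,v)\pi_v(u)W_0(z|x)$, with $V$ uniform and $P(X=1)=0.8$. Thus $X=1$ occurs with both values of $V$, and some value of $V$ occurs with both inputs. Since $a_0\ne a_1$, every limit point has $I(Z;X|V,Y,S)>0$. This settles the second line for small $\rho$.

For the first line, suppose that $q(v|u,1,z)$ does not depend on $z$. For small $\rho$, all entries $q(u,1,z,v)$ are positive. Fix $u$. Add $\epsilon$ to the entries with $z=v$, and subtract $\epsilon$ from those with $z\ne v$. This preserves the laws of $(U,X,Z)$ and $(U,V)$, and hence feasibility, for either sign of $\epsilon$. The derivative of $\Gamma$ at $\epsilon=0$ is

$$\sum_s\big[P(s|u,X=1,Z=1)-P(s|u,X=1,Z=0)\big]\log\frac{q(V=1|X=1,s)}{q(V=0|X=1,s)}.$$

It must vanish by optimality. The two brackets are nonzero and opposite, so $V$ and $S$ are independent given $X=1$.

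Given $X=1$, however, $V-U-S$ is a Markov chain of binary variables. Its first link is dependent because $\pi_0\ne\pi_1$, and its second because $\rho\ne0$. So $V$ and $S$ are dependent, a contradiction. Hence $I(Z;V|U,X,Y,S)>0$. ∎
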